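# DR-Submodular Maximization with Stochastic Biased Gradients: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The main theorem of Chen, Sun, Yang, Zhang and Zhao (2026) gives four approximation guarantees for DR-submodular maximization with stochastic biased gradients. We prove all four, including the $O(\epsilon^{-1})$ iteration bound, from two one-step inequalities. The first covers monotone objectives, general convex sets and down-closed sets. The second covers convex sets with a largest element, where it closes a gap in the published proof and raises the constant from $1/e$ to $\sqrt2-1$. The proof is self-contained and uses no continuous-time dynamics, variational problems or stationary points.

## 1 Introduction

DR-submodular functions are the continuous counterpart of submodular set functions. How well they can be maximized depends on monotonicity and on the shape of the feasible set.

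For monotone objectives, continuous greedy attains $1-1/e$ (Calinescu et al., 2011; Bian et al., 2017). For non-monotone objectives on a convex set containing a point of $\ell_\infty$-norm $\theta$, Frank–Wolfe attains $(1-\theta)/4$ (Du, 2022), which is optimal (Mualem & Feldman, 2023). On down-closed sets, measured continuous greedy attains $1/e$ (Feldman et al., 2011), and steering it away from a stationary point gives $0.385$ (Buchbinder & Feldman, 2019; Chen et al., 2023).

Better down-closed ratios are now known: $0.401$ (Buchbinder & Feldman, 2024), $4/9$ (Aggarwal & Lu, 2026), $2\sqrt3-3$ (Aggarwal & Du, 2026), and the optimal threshold (Chen et al., 2026b). The $4/9$ result has a short comparison inequality, but it passes through online learning with unbiased gradients and $O(\sqrt T)$ regret. It therefore does not give the error bound considered here.

Chen et al. (2026a, Theorem 1) state the four guarantees of Table 1 for biased gradients. They derive each algorithm from a variational problem for a Lyapunov function and then discretize it. Two points need correction, as Appendix A shows. First, the factor printed there as $\|\mathbf 1-\mathbf x(0)\|_\infty$ must be $1-\|\mathbf x(0)\|_\infty$. Second, the largest-element proof uses closure under coordinatewise maximum, which a largest element does not imply.

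**Table 1: The four cases.**

| Objective / constraint | Chen et al. (2026a) | This paper | Tool |
|---|---|---|---|
| Monotone / convex | $1-1/e$ | $1-1/e$ | Lemma 2 |
| Non-monotone / convex | $(1-\theta)/4$ | $(1-\theta)/4$ | Lemma 2 |
| Non-monotone / down-closed | $0.385$ | $0.385$ | Lemma 2 |
| Non-monotone / largest element | $(1-\theta)/e$ | $(\sqrt2-1)(1-\theta)$ | Eq. (4) |

**Contribution.**

- One update with two rates handles the first three cases. Its special cases are the known measured greedy and Frank–Wolfe steps, so the first two proofs are the standard ones in a common form.
- The down-closed case follows the plan of Buchbinder & Feldman (2019), but a random iterate of the same update replaces their stationary point. No random coordinate set or restricted linear program is needed. The cost and gradient error of this stage, which Chen et al. (2026a) do not count, are included in our bound.
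- The largest-element case reduces to one calculation. It adapts double greedy (Buchbinder et al., 2015), whose continuous form was used for cardinality constraints by Buchbinder et al. (2014). The new ingredient is a step that needs only one linear maximization over the feasible set.

**Organization.** Section 2 fixes the setting and Section 3 proves the theorem. Section 4 records the zero-order consequences, and Section 5 concludes.

## 2 Preliminary

Products, absolute values and inequalities of vectors are coordinatewise. Following Buchbinder & Feldman (2024), we write $x\oplus y=x+y-xy$.

**DR-submodular Functions.** Throughout, $F:[0,1]^d\to\mathbb R_{\ge0}$ is DR-submodular and $L_1$-smooth. Thus $x\le y$ implies $\nabla F(x)\ge\nabla F(y)$, and for all $x,y$,

$$F(y)\ge F(x)+\langle\nabla F(x),y-x\rangle-\tfrac{L_1}{2}\|y-x\|_2^2. \tag{1}$$

We use three standard facts.

**Lemma 1.** *Let $x,y,p,q,w,\xi\in[0,1]^d$.*

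*(i) If $x\le y$ or $y\le x$, then $F(y)-F(x)\le\langle\nabla F(x),y-x\rangle$.*

*(ii) If $x+p+q\le\mathbf 1$, then $F(x+p)+F(x+q)\ge F(x)+F(x+p+q)$.*

*(iii) If $p+w\le\mathbf 1$ and $\|\xi\|_\infty\le\sigma\le1$, then $F(p+w\xi)\ge(1-\sigma)F(p)+\sigma\min_{[p,\,p+w]}F$.*

*Proof.* Since $\nabla F$ is nonincreasing, $F$ is concave on every segment with comparable endpoints. This gives (i). It also gives (iii), using the segment from $p$ to $p+w\xi/\sigma$; the case $\sigma=0$ is trivial. For (ii), integrate $\langle\nabla F(x+tp)-\nabla F(x+q+tp),p\rangle\ge0$ over $t\in[0,1]$. ∎

**Problem Setting.** The feasible set $\mathcal C\subseteq[0,1]^d$ is nonempty, compact and convex, and we can maximize linear functions over it. Let $o$ maximize $F$ on $\mathcal C$, and put $\mathrm{OPT}=F(o)$. Let $D\le d$ be the squared diameter of $\mathcal C\cup\{0\}$. Including the origin affects only the constant in the iteration bound.

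The set $\mathcal C$ is *down-closed* if $0\le x\le y\in\mathcal C$ implies $x\in\mathcal C$. A *largest element* is a point $u\in\mathcal C$ with $x\le u$ for all $x\in\mathcal C$.

**Gradient Setting.** The $k$-th query, at any point $x$ of the cube, returns a vector $g$ with error $r_k=\|g-\nabla F(x)\|_2$. The errors may be random, biased and dependent on the past. Under Assumptions 1 and 2 of Chen et al. (2026a), $\mathbb E\,r_k$ is at most the expectation of their bias-plus-noise bound $A$.

Errors enter the proof through one observation. If $v$ maximizes $\langle\tilde h,\cdot\rangle$ over $\mathcal C$, then for every vector $h$,

$$\langle h,v-o\rangle\ge\langle h-\tilde h,v-o\rangle\ge-\sqrt D\,\|h-\tilde h\|_2. \tag{2}$$

## 3 A One-Step Framework with Stochastic Biased Gradients

Fix a positive integer $N$. Define the *cost* of query $k$ as

$$\delta_k=\frac{\sqrt D\,r_k}{N}+\frac{\kappa L_1D}{N^2},$$

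where $\kappa=320$ in the down-closed case and $\kappa=2$ otherwise. We write $\delta$ for the cost of the current query and $\Delta$ for the total cost of a run.

### 3.1 The Two-Rate Step

**Definition 1.** Let $\alpha,\beta\in[0,1]$. An *$(\alpha,\beta)$-step* from $x\in[0,1]^d$ queries $g$ at $x$, sets $w=\alpha(\mathbf 1-x)+\beta x$, chooses $v\in\mathcal C$ maximizing $\langle wg,v\rangle$, and moves to

$$x^+=x+\alpha(\mathbf 1-x)v-\beta x(\mathbf 1-v)\in[0,1]^d.$$

**Lemma 2.** *Suppose $x$ lies below a point of $\mathcal C$. Let $\eta=\max\{\alpha,\beta\}$, and let $r$ be the error of the query. Then*

$$F(x^+)\ge(1-\alpha-\beta)F(x)+\alpha F(x\oplus o)+\beta F(xo)-\big(\eta\sqrt D\,r+2\eta^2L_1D\big).$$

*If $\eta\le1/N$, the last bracket is at most $\delta$.*

*Proof.* We have

$$x^+-x=\alpha(x\oplus o-x)+\beta(xo-x)+w(v-o).$$

Take the inner product with $\nabla F(x)$. Bound the first two terms by Lemma 1(i), and the third by (2), using $0\le w\le\eta\mathbf 1$. Then apply (1), with $\|x^+-x\|_2\le\alpha\|v\|_2+\beta\|x\|_2\le2\eta\sqrt D$. ∎

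Let $\tau\in(0,1]$ with $\tau N$ an integer. *Greedy for time $\tau$* starts at $0$ and takes $\tau N$ steps with $\alpha=1-e^{-1/N}\le 1/N$ and $\beta=0$.

**Lemma 3.** *Let $x$ be the final point of greedy for time $\tau$, let $\bar v\in\mathcal C$ be the average of its chosen vectors, and let $\ell=\min_{[o,\mathbf 1]}F$. Then $x\le\tau\bar v$, $\|x\|_\infty\le1-e^{-\tau}$, and*

$$e^\tau F(x)\ge F(0)+\tau F(o)+(e^\tau-1-\tau)\,\ell-e^\tau\Delta.$$

*Proof.* The iterates satisfy $x_{j+1}\le x_j+v_j/N$ and $\mathbf 1-x_{j+1}\ge e^{-1/N}(\mathbf 1-x_j)$. This gives the first two claims at every time $j/N$. Lemma 1(iii), with $p=o$ and $w=\mathbf 1-o$, then gives $F(x_j\oplus o)\ge\ell+e^{-j/N}(F(o)-\ell)$. By Lemma 2,

$$e^{\frac{j+1}N}F(x_{j+1})-e^{\frac jN}F(x_j)\ge\big(e^{\frac{j+1}N}-e^{\frac jN}\big)\ell+\big(e^{\frac1N}-1\big)\big(F(o)-\ell\big)-e^\tau\delta.$$

Sum over $j$, using $e^{1/N}-1\ge1/N$ and $F(o)\ge\ell$. ∎

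Lemmas 2 and 3 use only that $o\in\mathcal C$, not its optimality. They therefore apply to $G(\xi)=F(p+w\xi)$ whenever $p,w\ge0$ and $p+w\le\mathbf 1$. Indeed, $G$ is nonnegative, DR-submodular and $L_1$-smooth, and $wg$ estimates $\nabla G$ with no larger error.

### 3.2 DR-submodular Maximization under the Four Settings

**Theorem 1.** *Let $N\ge400$ be a multiple of $3$, let $x_{\rm init}\in\mathcal C$, and put $\theta=\|x_{\rm init}\|_\infty$. In each case below, an algorithm using at most $2N$ gradient queries and $2N$ linear maximizations over $\mathcal C$ returns $\hat x\in\mathcal C$ with*

$$\mathbb E F(\hat x)\ge\rho\,\mathrm{OPT}-\frac{\sqrt D}{N}\sum_k\mathbb E\,r_k-\frac{2\kappa L_1D}{N}. \tag{3}$$

*(a) If $F$ is monotone, $\rho=1-1/e$.*

*(b) In general, $\rho=(1-\theta)/4$.*

*(c) If $\mathcal C$ is down-closed, $\rho=0.385$.*

*(d) If $\mathcal C$ has a largest element, $\rho=(\sqrt2-1)(1-\theta)\ge(1-\theta)/e$.*

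*With exact gradients, $O(1+L_1D/\epsilon)$ iterations therefore suffice for additive error $\epsilon$.*

*Proof.* It suffices to show $\mathbb EF(\hat x)\ge\rho\,\mathrm{OPT}-\mathbb E\Delta$. We begin with (d).

**Convex Constraints with a Largest Element.** Find $u$ by maximizing $\langle\mathbf 1,\cdot\rangle$ over $\mathcal C$. Put $\lambda=1/\sqrt2$ and $\gamma=1/(1+2\lambda)=\sqrt2-1$. Start from $x_0=0$ and $y_0=u$. For $j=0,\dots,N-1$, query $g_j$ at $x_j$ and $g_j'$ at $y_j$, and set

$$v_j\in\arg\max_{v\in\mathcal C}\langle g_j+g_j',v\rangle,\qquad z_j=\gamma(v_j+\lambda u),$$

$$x_{j+1}=x_j+\frac{z_j}N,\qquad y_{j+1}=y_j+\frac{z_j-u}N.$$

Since $\gamma\lambda=1-\lambda$ and $\gamma(1+\lambda)=\lambda$, we have $(1-\lambda)u\le z_j\le\lambda u$. Hence $|z_j-o|\le\lambda u$.

For the analysis, let $o_j=x_j+(1-j/N)o$, so that $o_{j+1}-o_j=(z_j-o)/N$. Since $y_j=x_j+(1-j/N)u$, we have $0\le x_j\le o_j\le y_j\le u$, and $x_N=o_N=y_N$.

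Write $\nabla F(x_j)=h+s$ and $\nabla F(y_j)=h-s$. The gradient at $o_j$ lies between these two, so $|\nabla F(o_j)-h|\le s$. Therefore

$$
\begin{aligned}
&\langle\nabla F(o_j),z_j-o\rangle+\lambda\langle\nabla F(x_j),z_j\rangle+\lambda\langle\nabla F(y_j),z_j-u\rangle\\
&\quad\ge\langle h,z_j-o\rangle-\lambda\langle s,u\rangle+\lambda\langle h,2z_j-u\rangle+\lambda\langle s,u\rangle
=\langle h,v_j-o\rangle.
\end{aligned}\tag{4}
$$

The left side is $N$ times the first-order change of

$$\Phi_j=F(o_j)+\lambda F(x_j)+\lambda F(y_j).$$

Each of the three points moves by at most $\sqrt D/N$. By (1), and by (2) with $\tilde h=(g_j+g_j')/2$, the drop $\Phi_j-\Phi_{j+1}$ is at most the cost of the two queries. Thus

$$F(x_N)/\gamma=\Phi_N\ge\Phi_0-\Delta\ge\mathrm{OPT}-\Delta.$$

Let $\bar v$ be the average of the $v_j$, and return

$$\hat x=x_N+\gamma\lambda x_{\rm init}=\gamma\bar v+\gamma\lambda u+\gamma\lambda x_{\rm init}.$$

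This is a convex combination of points of $\mathcal C$. Since $x_N+\gamma\lambda\mathbf 1\le\mathbf 1$, Lemma 1(iii) gives $F(\hat x)\ge(1-\theta)F(x_N)$. This proves (d).

**Convex Constraints.** For (a), run greedy for time $1$ and return $\bar v\ge x$. By monotonicity $\ell=\mathrm{OPT}$, so Lemma 3 gives $F(\bar v)\ge F(x)\ge(1-1/e)\mathrm{OPT}-\Delta$.

For (b), index the iterates by $j=N,\dots,2N$. Start from $x_N=x_{\rm init}$ and use $\alpha=\beta=1/(j+1)$ at $x_j$. Then $x_{j+1}=(jx_j+v_j)/(j+1)\in\mathcal C$, and by induction $1-\|x_j\|_\infty\ge(1-\theta)N/j$. Lemmas 2 and 1(iii) give

$$j(j+1)F(x_{j+1})\ge(j-1)jF(x_j)+(1-\theta)N\,\mathrm{OPT}-j(j+1)\delta.$$

Sum over $j=N,\dots,2N-1$ and divide by $2N(2N-1)\le4N^2$. This gives $F(x_{2N})\ge\frac{1-\theta}4\mathrm{OPT}-\Delta$.

**Down-Closed and Convex Constraints.** Put $a=e^{1/3}-1$ and $b=(5a-1)/3$. Then $0.3956<a<0.3957$ and $0.326<b<0.3262$.

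*Choosing a guide.* From $y_0=0$, take $N$ steps with $\alpha=1000b/N$ and $\beta=1000a/N$. Since $\alpha\le\beta\le1$, we have $0\le y_{j+1}\le(1-\alpha)y_j+\alpha v_j$, so every $y_j$ lies in $\mathcal C$. Choose $y$ uniformly from $y_0,\dots,y_{N-1}$, and put $P=F(yo)$ and $Q=F(y\oplus o)$.

Here $\eta\le400/N$, so the error bracket in Lemma 2 is at most $1000\delta$. Sum that lemma over the run, use $F(y_N)-F(y_0)\le\mathrm{OPT}$, and divide by $1000$. With $\Delta_1$ the cost of this run,

$$(a+b)\,\mathbb EF(y)\ge\mathbb E[aP+bQ]-0.001\,\mathrm{OPT}-\mathbb E\Delta_1. \tag{5}$$

*Avoiding the guide.* Run greedy for time $1/3$ on $G(\xi)=F((\mathbf 1-y)\xi)$, obtaining $\xi_1$, and put $p=(\mathbf 1-y)\xi_1$. Then run greedy for time $2/3$ on $\xi\mapsto F(p\oplus\xi)$, obtaining $\xi_2$, and put $x=p\oplus\xi_2$. Call the costs of these runs $\Delta_2$ and $\Delta_3$. By Lemma 3, $x\le\xi_1+\xi_2\le\frac13\bar v_1+\frac23\bar v_2$, so $x\in\mathcal C$.

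For any $\xi\in[0,1]^d$, let $z=o+(\mathbf 1-o)(\mathbf 1-y)\xi$. Lemma 1(ii) and $F\ge0$ give

$$F(z)\ge\mathrm{OPT}-Q,\qquad G(o\oplus\xi)=F(z-yo)\ge F(z)-P. \tag{6}$$

The first inequality uses base point $o$ with increments $z-o$ and $(\mathbf 1-o)y$. The second uses base point $0$ with increments $z-yo$ and $yo$.

Hence $G(o)\ge\mathrm{OPT}-P$ and $\min_{[o,\mathbf 1]}G\ge\mathrm{OPT}-P-Q$. We obtain

$$
\begin{aligned}
e^{1/3}F(p)&\ge a(\mathrm{OPT}-P)-(a-\tfrac13)Q-e^{1/3}\Delta_2,\\
e^{1/3}F(p\oplus o)&\ge\mathrm{OPT}+a(\mathrm{OPT}-Q),\\
e^{2/3}F(x)&\ge F(p)+\tfrac23F(p\oplus o)-e^{2/3}\Delta_3.
\end{aligned}
$$

The first and third lines are Lemma 3 for the two runs. The second is Lemma 1(iii) for $p\oplus o=o+(\mathbf 1-o)(\mathbf 1-y)\xi_1$, with $\sigma=1-e^{-1/3}$ and the minimum bounded by (6). Multiply the third line by $e^{1/3}$ and substitute the other two:

$$eF(x)\ge(1+b)\mathrm{OPT}-aP-bQ-e(\Delta_2+\Delta_3). \tag{7}$$

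Return $x$ with probability $e/(e+a+b)$, and $y$ otherwise. Adding (5) to the expectation of (7) cancels $P$ and $Q$, and gives

$$\mathbb EF(\hat x)\ge\frac{0.999+b}{e+a+b}\,\mathrm{OPT}-\mathbb E\Delta.$$

The fraction exceeds $1.325/3.4402>0.385$. This proves (c). ∎

## 4 Zero-Order Algorithms with Gradient Estimation

Any gradient estimator can be inserted into (3). We do not reprove the estimators' properties, and Theorem 1 does not depend on them.

**Quantum estimation.** Suppose $\mathbb E\|g-\nabla F(x)\|_\infty\le\sigma$, which is the guarantee stated by Chen et al. (2026a, Theorem 2). Taking $\sigma=\epsilon/\sqrt{dD}$ gives additive error $O(\epsilon)$ after $O(\epsilon^{-1})$ iterations.

**Classical estimation.** Suppose an estimator has bias of norm at most $\epsilon/\sqrt D$ and total variance at most $V$. Averaging $\lceil DV/\epsilon^2\rceil$ independent calls gives $\mathbb E\,r_k\le2\epsilon/\sqrt D$. Thus $O(\epsilon^{-3})$ calls give additive error $O(\epsilon)$, with no momentum analysis.

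## 5 Conclusion

All four guarantees follow by summing either Lemma 2 or inequality (4), and bias and noise enter only through (2). For sets with a largest element, the argument needs no closure under coordinatewise maximum and gives a better ratio than was originally claimed.

## A Two Corrections to the Published Version

Nothing in this appendix is used in the proof of Theorem 1.

**The initial-point factor.** The coordinate bounds derived by Chen et al. (2026a) yield the factor $1-\|\mathbf x(0)\|_\infty$. The printed factor $\|\mathbf 1-\mathbf x(0)\|_\infty$ cannot be attained.

To see this, append a coordinate that vanishes on $\mathcal C$ and that $F$ ignores. The printed factor becomes $1$. The statement would then give ratio $1/4$ on every convex set, and $1/e$ on every convex set with a largest element.

Mualem & Feldman (2023, Theorem 5.1) show that, for constants $\theta\in[0,1)$ and $\epsilon>0$, no subexponential-time algorithm attains $(1-\theta)/4+\epsilon$ over solvable polytopes with $\min_{x\in\mathcal C}\|x\|_\infty=\theta$. This holds even with polynomial smoothness and inverse-polynomial optimum. Taking $\theta=1/2$ contradicts the first consequence. For the second, take $\theta=0$ and substitute $x\mapsto\mathbf 1-x$. This preserves DR-submodularity and turns the feasible point $0$ into a largest element.

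**The largest-element inequality.** With exact gradients, the published argument rests on

$$(1-\|x\|_\infty)\,\mathrm{OPT}\le F(x)+\max_{v\in\mathcal C}\langle\nabla F(x),v-x\rangle,$$

which is deduced from $x\vee o\in\mathcal C$. This inequality can fail. Take

$$F(x)=(1-x_3)\big(1-(1-x_1)^2(1-x_2)\big),$$

$$\mathcal C=\operatorname{conv}\{0,\ (\tfrac14,0,0),\ (0,1,0),\ (\tfrac14,1,1)\}.$$

On the cube, $0\le F\le1$ and all second partial derivatives are nonpositive. The set has largest element $(\frac14,1,1)$, and $\mathrm{OPT}=F(0,1,0)=1$. At $x=(\frac14,0,0)$ we have $F(x)=\frac7{16}$ and $\nabla F(x)=(\frac32,\frac9{16},-\frac7{16})$. The left side is $\frac34$, while the right side is $\frac58$.
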